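# An Optimal Transport-Based Converse for the Mismatch Capacity and Its High-SNR Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LM rate is the standard computable lower bound on the mismatch capacity, but its distance from the mismatch capacity is poorly understood. Existing single-letter converses compare channel inputs in pairs, whereas the optimal transport (OT) problem behind the LM rate is governed by cycles of every length. We prove a converse that uses these cycles. It combines an auxiliary receiver with a matrix rank bound. For every $M$-point constellation on a Gaussian channel with a mismatched Euclidean metric, it determines the gap between $\log M$ and the mismatch capacity up to a factor independent of the signal-to-noise ratio (SNR). The gap is governed by an explicit minimum cycle ratio, and the LM rate attains its order. For finite alphabets and any fixed metric, the gap of the LM rate is optimal up to a logarithmic factor, uniformly over all channels. For rotated and scaled QAM, we obtain the exact SNR exponent and the sharp dependence of the prefactor on $M$. Under a phase error, nested checksums reduce the gap of the LM rate by a factor of order $\sqrt M$, and no code does better.

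## I. Introduction

Shannon's coding theorem allows the receiver to use the true channel law. A practical receiver ranks codewords by a fixed metric $d$, which may rest on a wrong channel estimate or ignore a hardware impairment. The largest reliable rate under such a metric is the mismatch capacity $C_d$ [2].

No computable formula for $C_d$ is known. The standard lower bounds are the generalized mutual information (GMI) and the LM rate [3]–[6]. Wu *et al.* [1] formulate the LM rate as an OT problem and compute it for QAM constellations on a Gaussian channel with rotation and scaling. They note that its distance from $C_d$ is undetermined. The LM rate is not tight in general [7]–[10], and the multi-letter formulas in [11], [12] cannot be evaluated.

Single-letter upper bounds were developed in [13]–[15]. They introduce an auxiliary receiver such that any two inputs confused by that receiver can be exchanged at no loss in the mean metric. Optimality of a transport plan, however, depends on cycles of all lengths [16]. A phase error $\theta$ shows the difference. It changes each pairwise comparison only by a factor $\cos\theta$, but it pushes every boundary point of a QAM constellation toward its successor.

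In this work, we prove a converse that detects such cycles (Theorem 1) and use it to determine the order of the gap $\rho=\log M-C_d$, where $M$ is the number of inputs.

- For finite alphabets, an explicit single-letter quantity $\varepsilon$ satisfies $\varepsilon/M\le\rho\le K\varepsilon\log(e/\varepsilon)$, where $K$ does not depend on the channel. The LM rate attains the upper bound (Theorem 2).
- For Gaussian channels with noise variance $\sigma^2$, the gap has order $\mathsf Q(\delta/\sigma)$, where $\mathsf Q$ is the Gaussian tail function and $\delta$ is a minimum cycle ratio. The LM rate has the same order (Theorem 3). Pairwise converses can miss even the exponent (Proposition 1).
- Suppose that the arcs on the minimizing cycles join nearest neighbors. If these arcs are reversible, we find the exact leading constant. If they form one cycle of length $L$, the prefactor has order $1/M$, whereas that of the LM rate is $\pi L/M$ (Theorem 4).

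Several ingredients have earlier sources. The auxiliary receiver comes from [13]–[15]. Rank bounds for zero-error problems are due to Haemers [17] and, for directed graphs, to Calderbank *et al.* [18] and Blokhuis [19]. Their valued-field form is the inequality between tropical and Kapranov rank [20]. Low-noise limits for the zero-undetected-error metric are studied in [21], and the matched high-SNR expansion for one-dimensional constellations appears in [22]. Checksums against one-directional errors go back to Varshamov [23]. To our knowledge, combining the rank bound with an auxiliary receiver is new, as are the resulting laws for $C_d$.

Section II fixes the setting, and Section III proves the converse. Section IV compares it with the LM rate, and Section V analyzes the prefactor. Section VI treats the channel of [1], and Section VII concludes.

## II. Preliminary

### A. Notations

Logarithms are natural, $h_2$ is the binary entropy function, and $[x]_+=\max\{x,0\}$. We write $f\sim g$ if $f/g\to1$. An *arc* is an ordered pair of distinct inputs. A *cycle* is a sequence $a_1,\dots,a_L$ of $L\ge2$ distinct inputs, with arcs $(a_j,a_{j+1})$ and $a_{L+1}=a_1$.

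### B. LM Rate

Consider a memoryless channel $W$ with input alphabet $\mathcal X$ of size $M\ge2$, arbitrary output alphabet $\mathcal Y$, and no further input constraint. The metric $d:\mathcal X\times\mathcal Y\to\mathbb R$ is assumed to have finite fourth moments under every $W(\cdot|a)$. The decoder minimizes $\sum_i d(x_i,y_i)$ over the codebook. Ties count as errors; breaking them uniformly at random would at most halve the error probability. The capacity $C_d$ is the supremum of the rates achievable with vanishing average error probability.

For $Y\sim W(\cdot|a)$, the *gain* of replacing $a$ by $b$ is
$$G(a,b)=d(a,Y)-d(b,Y).$$
Let $X\sim P$, and let $Y$ be the channel output. The LM rate is
$$I_{\rm LM}(P)=\min\{I(X';Y):\ X'\sim P,\ \mathbb E\,d(X',Y)\le\mathbb E\,d(X,Y)\},$$
where the minimum is over couplings of $X'$ with $Y$. We write
$$\rho=\log M-C_d,\qquad \rho_{\rm LM}=\log M-\max_P I_{\rm LM}(P).$$

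The LM rate is achievable, so $\rho\le\rho_{\rm LM}$. It remains achievable when applied to $n$ channel uses at a time [2], [6], [7]. We use its dual lower bound in the following form. For $\mathbf X$ uniform on $\mathcal B\subseteq\mathcal X^n$, any $\lambda\ge0$, and any $F:\mathcal B\to\mathbb R$,
$$nC_d\ \ge\ \log|\mathcal B|-\mathbb E\log\sum_{\mathbf x'\in\mathcal B}\exp\Big\{\lambda\sum_{i=1}^nG_i(X_i,x_i')+F(\mathbf X)-F(\mathbf x')\Big\}.\tag{1}$$
Here $G_i$ is the gain at time $i$. For $n=1$, the right-hand side also bounds the LM rate of $X$ from below.

### C. Optimal Transport Theory

An assignment is optimal exactly when no cycle of reassignments lowers its cost, and optimality is then certified by a potential [16]. We need the following standard refinement.

**Lemma 1.** *Suppose that a real function $c$ on arcs has a nonnegative sum on every cycle. Then there is $u:\mathcal X\to\mathbb R$ with $c(a,b)+u(b)-u(a)\ge0$ for every arc, and equality holds exactly for the arcs lying on a cycle of sum zero.*

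The proof is in Appendix A.

## III. The Converse in OT Formulation

Let $\mathbb K$ be the field of quotients of finite sums $\sum_k c_kt^{\alpha_k}$ with real coefficients and real exponents. A nonzero sum with largest exponent $\alpha$ has absolute value $e^\alpha$. This extends multiplicatively to $\mathbb K$, with $|0|=0$. It satisfies $|z+w|\le\max\{|z|,|w|\}$, with equality when $|z|\ne|w|$.

An *auxiliary receiver* is a kernel $P_{S|XY}$ with finitely many outputs. Put $V(s|a)=\Pr(S=s|X=a)$ and $\mathcal X_s=\{a:V(s|a)>0\}$. For $a,b\in\mathcal X_s$, define
$$\Gamma_s(a,b)=\mathbb E[G(a,b)\mid X=a,S=s].$$

**Theorem 1.** *Fix an auxiliary receiver. For each $s$, let $A_s$ be a matrix over $\mathbb K$, indexed by $\mathcal X_s$, such that*
$$|A_s(a,a)|=1,\qquad |A_s(a,b)|\le e^{\Gamma_s(a,b)}.$$
*Then*
$$C_d\le\max_P\big\{I(X;S)+\mathbb E\log\operatorname{rank}A_S\big\}.\tag{2}$$

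The proof uses one probabilistic estimate, shown in Appendix B.

**Lemma 2.** *For every finite family of laws with finite fourth moments, there is $c_0>0$ with the following property. Any sum of independent variables with laws in the family, whose total mean is nonnegative, is nonnegative with probability at least $c_0$.*

*Proof of Theorem 1:* Denote the right-hand side of (2) by $\bar C$, and let $r_s=\operatorname{rank}A_s$. Suppose that a rate above $\bar C+3\gamma$ is achievable for some $\gamma>0$. Discard the worse half of the codewords, and keep the most frequent composition $P$. For large $n$, this leaves a code with $N\ge e^{n(\bar C+2\gamma)}$ messages and vanishing maximal error probability.

Fix an auxiliary output sequence $\mathbf s$. Call a message $m$ *compatible* if $x_i(m)\in\mathcal X_{s_i}$ for all $i$. Call a compatible message $m$ *exposed* if another compatible message $m'$ satisfies
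$$\sum_i\Gamma_{s_i}(x_i(m),x_i(m'))\ge0.$$
Let $\mathcal U(\mathbf s)$ be the set of compatible messages that are not exposed. Their codewords are distinct. The matrix
$$\Big(\prod_iA_{s_i}(x_i(m),x_i(m'))\Big)_{m,m'\in\mathcal U(\mathbf s)}$$
has diagonal entries of absolute value one and off-diagonal entries of absolute value less than one. The identity permutation therefore strictly dominates the expansion of its determinant, so the matrix is nonsingular. It is a submatrix of $\bigotimes_iA_{s_i}$. Hence
$$|\mathcal U(\mathbf s)|\le\prod_ir_{s_i}.\tag{3}$$

Send a uniformly chosen message $m$, and let $q(s)=\sum_aP(a)V(s|a)$. Given $m$, the sum
$$\sum_i\log\frac{V(S_i|x_i(m))\,r_{S_i}}{q(S_i)}$$
has independent terms of size $O(\log n)$ and mean at most $n\bar C$. By Chebyshev's inequality, it exceeds $n(\bar C+\gamma)$ with probability $o(1)$. Together with (3), this gives
$$\Pr(m\in\mathcal U(\mathbf S))\le o(1)+\frac{e^{n(\bar C+\gamma)}}{N}\sum_{\mathbf s}|\mathcal U(\mathbf s)|\prod_i\frac{q(s_i)}{r_{s_i}}\le o(1)+e^{-n\gamma}.$$

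The transmitted message is always compatible, so it is exposed with probability tending to one. Condition on an exposed pair $(m,\mathbf s)$, and fix a witness $m'$. The outputs remain independent, and the total gain of $m'$ over $m$ has nonnegative mean. By Lemma 2, an error occurs with conditional probability at least $c_0$. This is a contradiction. ∎

We now apply the theorem to a single cycle. Call $\epsilon\in[0,1]$ *transportable* if there are a cycle $a_1,\dots,a_L$ and functions $\phi_j:\mathcal Y\to[0,1]$ such that
$$\mathbb E[\phi_j(Y)|X=a_j]=\epsilon\ \text{ for all }j,\qquad \sum_j\mathbb E[\phi_j(Y)G(a_j,a_{j+1})|X=a_j]\ge0.$$
In words, mass $\epsilon$ can be moved around the cycle without increasing the mean metric. Let $\varepsilon$ be the supremum of the transportable values.

**Corollary 1.** *For every channel and metric,*
$$\rho\ \ge\ \varepsilon\log\frac{M}{M-1}\ \ge\ \frac{\varepsilon}{M}.$$

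*Proof:* Let $\epsilon>0$ be transportable. Set $S=1$ with probability $\phi_j(Y)$ when $X=a_j$, and with probability $\epsilon$ when $X$ is off the cycle. Otherwise set $S=0$. Then $S$ is independent of $X$.

Since $\sum_j\Gamma_1(a_j,a_{j+1})\ge0$, there are $z_j\in\mathbb K$ with $|z_j|\le e^{\Gamma_1(a_j,a_{j+1})}$ and $\prod_jz_j=1$. Let $A_0$ be the identity. Let $A_1$ be the identity with the additional entries $A_1(a_j,a_{j+1})=-z_j$. Its determinant is $1-\prod_jz_j=0$. Thus (2) gives $C_d\le(1-\epsilon)\log M+\epsilon\log(M-1)$. ∎

**Remark 1.** If every $A_s$ has rank one, (2) becomes $C_d\le\max_PI(X;S)$. This requires
$$\Gamma_s(a,b)+\Gamma_s(b,a)\ge0\qquad\text{for all $s$ and all }a,b\in\mathcal X_s.\tag{4}$$
The auxiliary receivers in [13]–[15] also satisfy (4). The receiver in Corollary 1 need not.

## IV. Tightness of the LM Rate

### A. Finite Alphabets

**Theorem 2.** *Let $\mathcal Y$ be finite. For every metric $d$, there is $K=K(d)$ such that every channel $W$ satisfies*
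$$\frac{\varepsilon}{M}\le\rho\le\rho_{\rm LM}\le K\varepsilon\log\frac e\varepsilon,$$
*where the last expression is zero if $\varepsilon=0$. In particular, $\rho_{\rm LM}=O(\rho\log(1/\rho))$ as $\rho\to0$, uniformly over channels.*

*Proof:* Only the last inequality remains to be shown. A *labeled cycle* is a cycle together with outputs $y_1,\dots,y_L$. Its gain is $\sum_j[d(a_j,y_j)-d(a_{j+1},y_j)]$. There are finitely many labeled cycles. Let $\kappa_0$ be the ratio of the largest to the smallest nonzero absolute gain, with $\kappa_0=1$ if all gains vanish.

Take $X$ uniform and an optimal LM coupling $(X',Y)$. Make $X$ and $X'$ conditionally independent given $Y$. Since $X$ and $X'$ have the same law, the numbers $\Pr(X=a,Y=y,X'=b)$ for $a\ne b$ form a circulation. It decomposes into at most $M^2|\mathcal Y|$ weighted labeled cycles, whose total weighted gain is nonnegative.

If a labeled cycle has nonnegative gain, then $\min_jW(y_j|a_j)$ is transportable. Its weight is therefore at most $\varepsilon/M$. These cycles have total weight at most $M|\mathcal Y|\varepsilon$, so the negative cycles have total weight at most $\kappa_0M|\mathcal Y|\varepsilon$. Consequently,
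$$\mu:=\Pr(X\ne X')\le K\varepsilon,\qquad K=(1+\kappa_0)M^2|\mathcal Y|.$$
Conditional independence and Fano's inequality give
$$\rho_{\rm LM}\le H(X'|Y)=H(X'|X,Y)\le\mu\log\frac{eM}{\mu}.$$
If $\varepsilon=0$, this is zero. Otherwise, the tangent at $\mu=M\varepsilon$ bounds it by $\mu\log(1/\varepsilon)+M\varepsilon\le K\varepsilon\log(e/\varepsilon)$. ∎

**Remark 2.** Both orders occur. With the matched metric, $\rho=\varepsilon\log2$ for the binary erasure channel, and $\rho=h_2(\varepsilon/2)$ for the binary symmetric channel.

### B. Gaussian Channels

Let
$$Y=f(X)+\sigma Z,\qquad d(x,y)=\tfrac12\|y-g(x)\|^2,$$
where $Z$ is a standard Gaussian vector, $f$ is arbitrary, and $g$ is injective. The model of [1] has $f(x)=\mathbf Hx$ and $g(x)=\hat{\mathbf H}x$. Define the *margin* and the *length* of an arc by
$$m(a,b)=\tfrac12\|f(a)-g(b)\|^2-\tfrac12\|f(a)-g(a)\|^2,\qquad \ell(a,b)=\|g(b)-g(a)\|.$$
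Then
$$G(a,b)=-m(a,b)+\sigma\langle Z,g(b)-g(a)\rangle.\tag{5}$$
Let $\ell_0$ be the smallest arc length, and put
$$\delta=\min_{\text{cycles}}\ \frac{\sum_jm(a_j,a_{j+1})}{\sum_j\ell(a_j,a_{j+1})},\qquad \kappa=\frac1M\sum_{a\ne b}\frac{\ell(a,b)}{\ell_0}.$$
Equivalently, $\delta$ is the largest $t$ for which the identity is an optimal assignment under the cost $m-t\ell$. It is computable in polynomial time [24]. In the matched case, it is half the minimum distance.

**Theorem 3.** *If $\delta\le0$, then $C_d\le\log(M-1)$ for every $\sigma>0$. If $\delta>0$, then for every $\sigma>0$,*
$$\frac1M\,\mathsf Q(\delta/\sigma)\ \le\ \rho\ \le\ \rho_{\rm LM}\ \le\ \pi\kappa\,\mathsf Q(\delta/\sigma).\tag{6}$$
*Moreover, when $\delta>0$, we have $\liminf_{\sigma\to0}\rho/\mathsf Q(\delta/\sigma)\ge e/M$.*

The following estimates are proved in Appendix C.

**Lemma 3.** *Let $r>0$ and $\xi\sim\mathcal N(-2r^2,4r^2)$. Then*
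$$\mathbb E\log(1+e^\xi)\le\pi\mathsf Q(r),\qquad \mathbb E\frac{\xi}{1+e^{-\xi}}=0.$$
*As $r\to\infty$, the density of $\xi$ divided by $\mathsf Q(r)$ tends to $\frac12e^{-v/2}$, locally uniformly in $v$. For each fixed real $\alpha$,*
$$\mathbb E\log(1+e^{\xi+\alpha})\sim\pi e^{\alpha/2}\mathsf Q(r),\qquad \mathbb E\log^2(1+e^{\xi+\alpha})\sim(4\log2)\,\pi e^{\alpha/2}\mathsf Q(r).$$

*Proof of Theorem 3:* Fix a minimizing cycle. If $\delta\le0$, the choice $\phi_j\equiv1$ gives $\varepsilon=1$, and Corollary 1 applies.

Suppose that $\delta>0$, and put $r=\delta/\sigma$. Let $\phi_j$ indicate that the component of $Z$ in the direction $g(a_{j+1})-g(a_j)$ is at least $z$. By (5), $\mathsf Q(z)$ is transportable whenever
$$\mathbb E[Z_1\mid Z_1\ge z]\ge r.$$
This holds for $z=r$, which proves the first inequality in (6).

The conditional mean equals $z+1/z+O(z^{-3})$ for large $z$. The condition therefore also holds for $z=r-c/r$, for any fixed $c<1$ and all large $r$. Since $\mathsf Q(r-c/r)\sim e^c\mathsf Q(r)$, letting $c\uparrow1$ proves the last assertion.

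For the upper bound, apply Lemma 1 to $m-\delta\ell$. It gives a potential $u$ with
$$\delta_{ab}:=\frac{m(a,b)+u(b)-u(a)}{\ell(a,b)}\ge\delta.$$
Set $\lambda=2\delta/(\sigma^2\ell_0)$ and $\xi_{ab}=\lambda[G(a,b)+u(a)-u(b)]$. With $\xi$ as in Lemma 3, the variable $\xi_{ab}$ has the law of
$$\frac{\ell(a,b)}{\ell_0}\Big(\xi-2r^2\,\frac{\delta_{ab}-\delta}{\delta}\Big).\tag{7}$$
Use (1) with $n=1$, $\mathcal B=\mathcal X$, and $F=\lambda u$. This gives
$$\rho_{\rm LM}\le\frac1M\sum_{a\ne b}\mathbb E\log(1+e^{\xi_{ab}}).\tag{8}$$
Finally, $\log(1+e^{cv})\le c\log(1+e^v)$ for $c\ge1$. By (7) and Lemma 3, the right-hand side of (8) is at most $\pi\kappa\mathsf Q(r)$. ∎

Long cycles are essential to this result. Let $\delta_2\ge\delta$ be the minimum ratio over cycles of length two.

**Proposition 1.** *Suppose that $\delta_2>0$. Every auxiliary receiver satisfying (4) has*
$$\log M-\max_PI(X;S)\le\exp\Big\{-(1+o(1))\frac{\delta_2^2}{2\sigma^2}\Big\}$$
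*as $\sigma\to0$, uniformly over such receivers.*

The proof is in Appendix D. Thus no converse based on (4) gives the correct exponent when $\delta<\delta_2$.

**Remark 3.** The GMI with uniform input corresponds to $n=1$, $\mathcal B=\mathcal X$, and $F=0$ in (1), optimized over $\lambda$. The logarithm there is at least $\log2$ whenever some gain is nonnegative. Its gap to $\log M$ is therefore at least $(\log2)\mathsf Q(\delta_0/\sigma)/M$, where $\delta_0=\min_{a\ne b}m(a,b)/\ell(a,b)\le\delta$. This GMI has a suboptimal exponent whenever $\delta>0$ and $\delta_0<\delta$.

## V. Analysis of the Prefactor

Assume that $\delta>0$. An arc is *critical* if it lies on a minimizing cycle. Let $\mathcal E$ be the set of critical arcs, and abbreviate $\mathsf Q(\delta/\sigma)$ to $\mathsf Q$. All limits in this section are as $\sigma\to0$.

**Theorem 4.** *Suppose that every critical arc has length $\ell_0$.*

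*(a) If $\mathcal E$ is closed under reversal of arcs, then*
$$\rho\sim\rho_{\rm LM}\sim\frac{\pi|\mathcal E|}{M}\,\mathsf Q.$$

*(b) If $\mathcal E$ consists of one cycle of length $L$, then $\rho_{\rm LM}\sim(\pi L/M)\,\mathsf Q$, whereas*
$$\frac eM\le\liminf\frac{\rho}{\mathsf Q}\le\limsup\frac{\rho}{\mathsf Q}\le\frac{\min\{K_0,\ \pi e\log(4L)\}}{M},\tag{9}$$
*with the absolute constant $K_0=512\pi e^2\log2$.*

We keep the notation of the preceding proof. By Lemma 1 and (7), $\xi_{ab}$ has the law of $\xi$ on critical arcs. On every other arc, the shift in (7) tends to $-\infty$, so Lemma 3 gives
$$\mathbb E\log(1+e^{\xi_{ab}})=o(\mathsf Q)\qquad\text{for }(a,b)\notin\mathcal E.\tag{10}$$
Hence (8) yields $\rho_{\rm LM}\le(1+o(1))\pi|\mathcal E|\mathsf Q/M$ in both cases.

To cover all input distributions, write $p=\min_aP(a)$. Pinsker's inequality gives $\log M-H(P)\ge2(1/M-p)^2$. Therefore, for every $\psi\ge0$,
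$$\log M-H(P)+Mp\,\psi\ \ge\ \psi-M^2\psi^2/8.\tag{11}$$

### A. Reversible Critical Arcs

*Proof of Theorem 4(a):* Fix $t>0$ and a positive integer $k_0$. Given $X=a$, call a critical arc $(a,b)$ *active* if $\xi_{ab}\ge-k_0t$. If exactly one arc $(a,b)$ is active and $k=\lfloor\xi_{ab}/t\rfloor\le k_0$, let $S$ be the unordered pair $\{(a,b,k),(b,a,-k)\}$. Otherwise let $S=a$.

For a pair value $s$, we have $\Gamma_s(a,b)+\Gamma_s(b,a)\ge(kt-kt)/\lambda=0$. Every $A_s$ can therefore be chosen with rank one.

Distinct critical arcs leaving $a$ have equal lengths and hence distinct directions. If two of them are active, with unit directions $w$ and $w'$, then $\langle Z,w+w'\rangle\ge2r-k_0t/r$. Since $\|w+w'\|<2$, this event has probability $o(\mathsf Q)$. Lemma 3 now gives
$$V(s|a)\sim(1-e^{-t/2})e^{-kt/2}\mathsf Q,$$
and the same formula holds for $V(s|b)$ with $-k$ in place of $k$. Under the uniform input,
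$$\psi:=H(X|S)\sim\frac{|\mathcal E|}{M}\,\mathsf Q\sum_{|k|\le k_0}(1-e^{-t/2})e^{-kt/2}\log(1+e^{kt}).$$

Conditional entropy is concave in $P$, so $H(X|S)\ge Mp\,\psi$ for a general input. Theorem 1 and (11) imply $\rho\ge(1-o(1))\psi$. Now let $k_0\to\infty$ and then $t\to0$. The sum tends to $\frac12\int e^{-v/2}\log(1+e^v)\,dv=\pi$. ∎

### B. A Single Critical Cycle

*Proof of Theorem 4(b), LM rate:* Write $a^+$ for the successor of $a$ on the cycle, and let $q(v)=1/(1+e^{-v})$. Fix $P$. When $X=a$ is on the cycle, set $X'=a^+$ with probability $p\,q(\xi_{aa^+})/P(a)$. Otherwise set $X'=X$.

Every arc of the cycle carries the same mass, so $X'\sim P$. The mean gain is $Lp\,\mathbb E[\xi q(\xi)]/\lambda=0$, so this coupling is feasible. Concavity of $h_2$ and the identity $h_2(q(v))=\log(1+e^v)-vq(v)$ give
$$H(X'|Y)\ge H(X'|X,Y)\ge Lp\,\mathbb E\log(1+e^\xi).$$
Apply (11) with $\psi=(L/M)\mathbb E\log(1+e^\xi)$. This proves $\rho_{\rm LM}\sim\pi L\mathsf Q/M$. ∎

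The lower bound in (9) is part of Theorem 3. For the upper bound, we restrict the input by checksums.

Let $\mathbf X$ be uniform on $\mathcal X^n$. Put $\xi_i=\xi_{X_iX_i^+}$, evaluated at time $i$, if $X_i$ is on the cycle, and put $\xi_i=-\infty$ otherwise. For a set $T$ of positions whose symbols are on the cycle, let $\mathbf X^T$ be obtained by advancing those symbols one step.

**Lemma 4.** *Suppose that $n\mathsf Q$ stays bounded. Let $v$ be any function on $\mathcal X^n$, and let $F$ be a real function on $\mathcal X^n$ bounded uniformly in $\sigma$. Then*
$$n\rho\le H(v(\mathbf X))+\mathbb E\log(1+\Lambda)+o(1),$$
*where*
$$\Lambda=\sum_{T\ne\emptyset:\ v(\mathbf X^T)=v(\mathbf X)}\exp\Big\{\sum_{i\in T}\xi_i+F(\mathbf X)-F(\mathbf X^T)\Big\}.$$

The proof is in Appendix E.

We also need a fluctuation bound. For a set $B$ of positions and a fixed $\alpha$, let $\Xi=\sum_{i\in B}\log(1+e^{\xi_i+\alpha})$. Lemma 3 gives $\mathbb E\Xi\sim|B|\pi e^{\alpha/2}L\mathsf Q/M$. If this mean tends to $\mu>0$, the variance is at most $(4\log2)\mu+o(1)$. Since $[x-c]_+\le x^2/(4c)$ for $c>0$, it follows that
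$$\mathbb E[\Xi-2\mu]_+\le\log2+o(1).\tag{12}$$

*Proof of Theorem 4(b), upper bound:* Label the cycle by $\chi(a_k)=k$, and put $\chi=0$ off the cycle. Define the checksum
$$c_B(\mathbf x)=\sum_{i\in B}\chi(x_i)\bmod L\ \in\{0,\dots,L-1\}.$$
Advancing the positions in $T$ changes $c_B$ by $|T\cap B|$ modulo $L$.

*One checksum.* Take $n=\lfloor M/(\pi e\mathsf Q)\rfloor$, $v=c_{\{1,\dots,n\}}$, and $F=0$. Every set counted in $\Lambda$ has $|T|\ge L$. Thus $\Lambda\le e^{\Xi-2L}$, where $\Xi=\sum_i\log(1+e^{\xi_i+2})$ has mean tending to $L$. By (12),
$$\mathbb E\log(1+\Lambda)\le2\log2+o(1).$$
Lemma 4 gives $n\rho\le\log(4L)+o(1)$, which is the second bound in the minimum.

*Nested checksums.* Put
$$J=\lceil\log_2L\rceil,\qquad n_0=\Big\lfloor\frac{M}{64\pi e^2\mathsf Q}\Big\rfloor,\qquad n=2^{J-1}n_0.$$
For $1\le j\le J$, divide the positions into consecutive *level-$j$ blocks* of length $2^{j-1}n_0$. The $2^J-1$ blocks form a binary tree. Let $v$ list the values $\lfloor2^jc_B/L\rfloor$ for all blocks $B$, where $j$ is the level of $B$. Then
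$$H(v(\mathbf X))\le\sum_j2^{J-j}j\log2\le2^{J+1}\log2.\tag{13}$$
Choose $F=\tau\sum_Bc_B$ with $\tau=4\log2$, and put $\gamma=4+2\tau$.

Fix a set $T$ counted in $\Lambda$. On each level-$j$ block,
$$|c_B(\mathbf X^T)-c_B(\mathbf X)|<L2^{-j}\le L/2.$$
Call $B$ *heavy* if $|T\cap B|>L/2$, and *light* otherwise. On a light block, the checksum must increase by exactly $|T\cap B|$. The root is therefore heavy, since otherwise $|T|<L2^{-J}\le1$.

Let $h\ge1$ be the number of heavy blocks with no heavy child. These blocks are disjoint, so $|T|>hL/2$. Each level contains at most $h$ heavy blocks. If $\nu_i$ is the number of light blocks containing position $i$, then
$$F(\mathbf X^T)-F(\mathbf X)\ \ge\ \tau\sum_{i\in T}\nu_i-\tau hL.$$
Multiply the term of $T$ by $e^{\gamma(|T|-hL/2)}\ge1$. Since $\gamma/2-\tau=2$, the term is at most
$$\exp\Big\{\sum_{i\in T}(\xi_i+\gamma-\tau\nu_i)-2hL\Big\}.\tag{14}$$

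Now fix the family of heavy blocks, which determines $h$ and every $\nu_i$. Partition the positions into *pieces*: the heavy level-one blocks and the light children of heavy blocks. There are at most $2h$ pieces at each level, and $\nu_i\ge j-1$ on a level-$j$ piece. For every level-$j$ block, define
$$\Xi_B=\sum_{i\in B}\log\big(1+e^{\xi_i+\gamma-\tau(j-1)}\big),\qquad \theta_B=L2^{-j}.$$
The thresholds $\theta_B$ of the pieces sum to at most $2hL$. Summing (14) over all $T$ with the given heavy family therefore gives at most
$$\exp\Big\{\sum_{\text{pieces }B}\Xi_B-2hL\Big\}\le\exp\Big\{\sum_{\text{all }B}[\Xi_B-\theta_B]_+\Big\}.$$

There are at most $2^{2^J-1}$ heavy families. Our choice of constants gives $\mathbb E\Xi_B\to\theta_B/2$, so (12) implies
$$\mathbb E\log(1+\Lambda)\le2^J\log2+(2^J-1)\log2+o(1).$$
Combining this with (13) and Lemma 4 yields
$$\rho\le(1+o(1))\frac{8\log2}{n_0}=(1+o(1))\frac{K_0\mathsf Q}{M}.$$
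∎

**Remark 4.** The constant $K_0$ is not optimized. The one-checksum bound already shows that $C_d$ strictly exceeds the input-optimized LM rate at high SNR whenever $L\ge11$.

## VI. Application to QAM with Rotation and Scaling

Consider the channel of [1]. The input alphabet is a centered square grid with $M=k^2$ points and spacing $\Delta$. The decoder uses $g(x)=x$, while $f(x)=\mathbf Hx$ with
$$\mathbf H=\begin{pmatrix}1&0\\0&\eta\end{pmatrix}\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad 0<\eta\le1,\quad 0\le\theta<\frac\pi2.$$
Put $\omega=(k-1)\tan\theta$ and $\omega_0=(1-\eta)/(1+\eta)$.

**Proposition 2.**

*(i) If $\omega<\omega_0$, then $\delta=\frac\Delta2\eta\cos\theta$. The critical arcs are the $2k(k-1)$ arcs between vertical neighbors.*

*(ii) If $\omega_0<\omega<1$, then*
$$\delta=\frac\Delta4(1+\eta)\big(\cos\theta-(k-1)\sin\theta\big).$$
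*The critical arcs form the clockwise boundary cycle, of length $4(k-1)$.*

*(iii) If $\omega\ge1$, then $C_d\le\log(M-1)$ at every SNR. There is $\omega_1>1$, depending on $k$ and $\eta$, such that $\lim_{\sigma\to0}C_d=\log(M-1)$ for $1\le\omega<\omega_1$.*

The proof is in Appendix F.

In case (i), Theorem 4 gives the exact expansion
$$C_d=\log M-(1+o(1))\,2\pi\Big(1-\frac1{\sqrt M}\Big)\mathsf Q(\delta/\sigma).$$
Case (ii) includes every pure phase error with $0<\tan\theta<1/(\sqrt M-1)$. There the prefactor of $\rho$ has order $1/M$, and that of $\rho_{\rm LM}$ has order $1/\sqrt M$.

The table evaluates the three distances for 16-QAM in the four settings of [1], in units of $\Delta/2$.

| $(\eta,\theta)$ | $\delta_0$ (uniform GMI) | $\delta$ (LM rate and $C_d$) | $\delta_2$ (pairwise converses) |
|---|---|---|---|
| $(0.9,\pi/18)$ | 0.190 | 0.441 | 0.886 |
| $(0.8,\pi/18)$ | negative | 0.417 | 0.788 |
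| $(0.9,\pi/12)$ | negative | 0.180 | 0.869 |
| $(0.8,\pi/12)$ | negative | 0.171 | 0.773 |

In each setting, the LM rate approaches $\log16$ with the optimal exponent. In the last three, the uniform GMI does not approach $\log16$ at all. The exponent of any pairwise converse is off by at least 5.5 dB, and by more than 13 dB when $\theta=\pi/12$.

For 64-QAM and 256-QAM, all four settings fall in case (iii). No code reaches $\log M$, although every pairwise converse tends to $\log M$.

## VII. Conclusion

We proved a single-letter converse that uses the cycles of the transport problem underlying the LM rate. It determines the order of $\log M-C_d$ for every finite constellation on a Gaussian channel with a mismatched Euclidean metric. It also shows that the LM rate attains this order. For finite alphabets, the same conclusion holds up to a logarithmic factor.

These results do not give $C_d$ exactly at a fixed SNR. The exact leading constant for a long critical cycle remains open, as does the general high-SNR limit when $\delta\le0$.

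## Appendix

### A. Proof of Lemma 1

Let $D(v,a)$ be the least cost of a path from $v$ to $a$, with $D(v,v)=0$. Put $u(a)=-M^{-1}\sum_vD(v,a)$. Then
$$c(a,b)+u(b)-u(a)=\frac1M\sum_v[c(a,b)+D(v,a)-D(v,b)].$$
Every summand is nonnegative. The summand with $v=b$ is the least cost of a cycle through $(a,b)$, so equality requires a zero cycle. Conversely, on a zero cycle the nonnegative reduced costs sum to zero, so each vanishes. ∎

### B. Proof of Lemma 2

Let $U$ be the centered sum, with variance $s^2$. The case $s=0$ is immediate. Otherwise, $s^2$ is at least the smallest positive variance in the family. Thus $\mathbb EU^4\le3s^4+C_1s^2\le C_2s^4$, with constants depending only on the family.

Hölder's inequality gives $\mathbb E|U|\ge s/\sqrt{C_2}$. Also, $\frac12\mathbb E|U|=\mathbb E[U]_+\le s\sqrt{\Pr(U>0)}$. Hence $\Pr(U>0)\ge1/(4C_2)$. ∎

### C. Proof of Lemma 3

The density of $\xi$ is
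$$p(v)=\frac{e^{-r^2/2}}{2r\sqrt{2\pi}}\,e^{-v/2}e^{-v^2/(8r^2)}.$$
The function $p(v)/(1+e^{-v})$ is even, which gives the mean-zero identity. The limits follow from $\mathsf Q(r)\sim e^{-r^2/2}/(r\sqrt{2\pi})$, dominated convergence, and
$$\int_{\mathbb R}e^{-v/2}\log(1+e^v)\,dv=2\pi,\qquad \int_{\mathbb R}e^{-v/2}\log^2(1+e^v)\,dv=8\pi\log2.$$
After setting $e^v=x^2$ and integrating by parts, these integrals reduce to $\int_0^\infty(1+x^2)^{-1}dx=\pi/2$ and $\int_0^\infty(1+x^2)^{-1}\log(1+x^2)\,dx=\pi\log2$.

Finally, $p(-v)=e^vp(v)$ implies
$$\mathbb E\log(1+e^\xi)=\mathsf Q(r)\,\mathbb E[\beta(\xi)\mid\xi>0],\qquad \beta(v)=\log(1+e^v)+e^v\log(1+e^{-v}).$$
The function $\beta$ is increasing. Given $\xi>0$, the variable $\xi$ is stochastically smaller than an exponential variable of mean two. The conditional expectation is therefore at most $\frac12\int_0^\infty e^{-v/2}\beta(v)\,dv=\pi$. ∎

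### D. Proof of Proposition 1

Fix $a\ne b$, and put $\mu_s=\min\{V(s|a),V(s|b)\}$ and $\mu=\sum_s\mu_s$. Define
$$\phi_a(y)=\sum_{s:\mu_s>0}P_{S|XY}(s|a,y)\frac{\mu_s}{V(s|a)},$$
and define $\phi_b$ in the same way. By (4), these functions transport mass $\mu$ around the cycle $(a,b)$.

Suppose that $\mu>0$. If $0\le\phi\le1$ has mean $\mu$ and $Z_1$ is standard normal, Jensen's inequality gives $\exp\{t\,\mathbb E[\phi Z_1]/\mu\}\le e^{t^2/2}/\mu$ for all $t>0$. Hence $\mathbb E[\phi Z_1]\le\mu\sqrt{2\log(1/\mu)}$. By (5), transportability forces $\mu\le e^{-\delta_2^2/(2\sigma^2)}$.

Under the uniform input, the maximum likelihood estimate of $X$ from $S$ thus errs with probability at most $Me^{-\delta_2^2/(2\sigma^2)}$. Fano's inequality completes the proof. ∎

### E. Proof of Lemma 4

Apply (1) to each level set of $v$, with potential $F(\mathbf x)+\lambda\sum_iu(x_i)$. Averaging over the level sets gives
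$$n\rho\le H(v(\mathbf X))+\mathbb E\log(1+\Lambda+\Lambda'),$$
where $\Lambda'$ collects the competitors that use a noncritical arc. It suffices to show that $\mathbb E\log(1+\Lambda')\to0$.

Put
$$\Xi=2\max|F|+\sum_i\log(1+e^{\xi_i}),\qquad \Upsilon=\sum_i\ \sum_{b\ne X_i:\,(X_i,b)\notin\mathcal E}\log(1+e^{\xi_{X_ib}}),$$
with each $\xi_{X_ib}$ evaluated at time $i$. Expanding the products shows that $\Lambda'\le e^\Xi(e^\Upsilon-1)$. Lemma 3 shows that $\mathbb E\Xi^2$ is bounded, and (10) gives $\mathbb E\Upsilon\to0$.

For $A>0$, the quantity $\log(1+\Lambda')$ is at most $e^A\Upsilon$ when $\Xi\le A$, and it is always at most $\Xi+\Upsilon$. Therefore
$$\mathbb E\log(1+\Lambda')\le e^A\,\mathbb E\Upsilon+\mathbb E\Xi^2/A.$$
Let $\sigma\to0$ and then $A\to\infty$. ∎

### F. Proof of Proposition 2

Normalize $\Delta=1$, and write $c=\cos\theta$, $s=\sin\theta$, and $R=(k-1)/2$. In this appendix, subscripts denote coordinates. Let $w=b-a$. Up to a difference $u(b)-u(a)$, which cancels on cycles, the margin equals
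$$\hat m(a,b)=\frac c2(w_1^2+\eta w_2^2)-(1+\eta)s\,a_2w_1-\eta s\,w_1w_2.$$

Replace the arc by an L-shaped path of unit steps. Move horizontally first if $w_1w_2\le0$, and vertically first otherwise. The path stays in the grid, and its length is at least $\|w\|$. The margin $\hat m(a,b)$ exceeds the total margin of this path by at least
$$\frac c2\big[(w_1^2-|w_1|)+\eta(w_2^2-|w_2|)\big]+\eta s|w_1w_2|\ \ge\ 0.\tag{15}$$

Now add the difference of the potential $\beta a_1a_2$. The margins of the unit steps become
$$\frac c2\mp\big((1+\eta)s-\beta\big)a_2\quad\text{(horizontal)},\qquad \frac{\eta c}2\pm\beta a_1\quad\text{(vertical)}.$$

In case (i), take $\beta=0$. Vertical steps have margin $\eta c/2$, and horizontal steps have a strictly larger margin.

For $\omega_0<\omega\le1$, take
$$\beta=\frac{(1+\eta)s}{2}-\frac{(1-\eta)c}{4R}>0.$$
Since $|a_1|,|a_2|\le R$, every unit step has margin at least $\frac{1+\eta}{4}(c-(k-1)s)$. Equality holds exactly on the clockwise boundary.

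In both cases, (15) shows that every arc has margin at least the claimed $\delta$ times its length. The inequality is strict for arcs that are not unit steps. Indeed, (15) is strictly positive for such arcs, except for unit diagonals when $s=0$, where $\delta>0$ and the replacing path is strictly longer. This proves (i) and (ii).

For every $\theta$, the boundary cycle has ratio $\frac{1+\eta}{4}(c-(k-1)s)$. Thus $\delta\le0$ when $\omega\ge1$, and Theorem 3 gives $C_d\le\log(M-1)$. At $\omega=1$, the boundary is the only cycle with nonpositive margin. Deleting one boundary point therefore leaves a constellation with $\delta>0$. By continuity, this persists for $\omega$ slightly above one. Theorem 3, applied to the smaller constellation, proves the limit in (iii). ∎
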